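\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Net}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Order below the mean-field bound and a sharp coupling threshold
in asymmetric kinetic Ising networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Order below the mean-field bound}
\institute{}
\maketitle

\begin{abstract}
We study kinetic Ising networks with parallel updates, arbitrary fields and
asymmetric couplings $J$, as a function of the operator norm $\|J\|$.
Gaussian mean-field theory predicts that no network can order while
$\|J\|<1$. We show that this is false: there are zero-field networks with
non-reciprocal couplings of size $O(N^{-1/2})$ and $\|J\|\le\beta_0<1$ whose
steady state has long-range order. We then prove that the value $1$ is
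replaced by a sharp threshold $\beta_*$, which we locate only within
$[0.66,0.96]$. Under any norm bound $\beta<\beta_*$, all networks have
susceptibility at most $1/(\beta_*-\beta)$ and no long-range order, and their
steady-state rates and correlations can be estimated in randomized polynomial
time. Under any bound $\beta>\beta_*$, some networks order, and estimating the
rates is PSPACE-complete. If single couplings are required to be arbitrarily
small, the same dichotomy holds with a threshold that is at most $\beta_0$.
\end{abstract}

\section{Introduction}

The kinetic Ising model with asymmetric couplings is a standard description
of recorded neural populations. Its steady state has no closed form, so it is
usually studied through mean-field equations \cite{KS,RH,MS,AMS}.
Poc-L\'opez and Aguilera \cite{PA} extended the Gaussian method of M\'ezard
and Sakellariou \cite{MS} to pair correlations. They then multiplied the
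parameters of a fitted network by a fictitious inverse temperature and looked
for a transition in the mean correlation. A fitted matrix need not resemble
any random ensemble, so this procedure raises questions about
\emph{arbitrary} couplings. How strong must they be before order can appear?
Does Gaussian theory get this strength right? Up to what strength can any
fast method find the steady state?

At equilibrium such questions have spectral answers. Ising models whose
interaction spectrum lies in an interval of length less than one relax
rapidly \cite{BB,EKZ}, and beyond that length sampling is NP-hard \cite{GKK}
(see \cite{Sly} for the prototype of such transitions). For weak symmetric
couplings, Wang \cite{Wang} recently reached the condition $\|J\|<1$, under
an additional bound on the squared couplings. He also reports a stronger
criterion announced by Guo and Zhang. All these results use a Gibbs measure.
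The classical criterion without one \cite{Vas} bounds $\sum_j|J_{ij}|$, and
says nothing about dense couplings of size $N^{-1/2}$.

Here we answer the three questions in terms of $\|J\|$, for parallel updates.
Gaussian theory places the onset of order at $\|J\|\ge1$
(Proposition~\ref{prop:mf}). Nevertheless, non-reciprocal networks with weak
dense couplings can order at a smaller norm, under conditions that exclude
order for symmetric couplings (Theorem~\ref{thm:order}). The true onset,
taken over all networks, is a constant $\beta_*$ at which bounded
susceptibility, absence of order and (unless $\mathrm{BPP}=\mathrm{PSPACE}$)
efficient estimation all fail together (Theorem~\ref{thm:sharp}). It lies
between $0.66$ and $0.96$ (Theorem~\ref{thm:where}).

It is known that irreversible dynamics can stabilize order \cite{Toom}, and
that invariant measures of noisy systems can encode space-bounded computation
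\cite{BGR}. The contribution here is that both phenomena begin at one
spectral threshold, and that it lies strictly below the mean-field value.

\section{Kinetic Ising model}

For $h\in\mathbb R^N$, let $\pi_h$ be the product law on $\{\pm1\}^N$ with
means $\tanh h_i$. We write $\E_h$ and $\Var_h$ for its expectation and
variance. A network $(J,H)$ is the Markov chain $(s_t)$ with kernel
\begin{equation}
P(s,\cdot)=\pi_{H+Js}.
\end{equation}
All transitions have positive probability, so there is a unique steady state
$\mu$, which is smooth in $H$. The statistics of interest are
\begin{equation}
m_t=\E s_t,\qquad C_t=\operatorname{Cov}(s_t,s_t),\qquad
D_t=\operatorname{Cov}(s_t,s_{t-1}).
\end{equation}
Their steady-state values are $m,C,D$. The mean correlation is
$\bar C=N^{-2}\sum_{ik}C_{ik}$.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the
operator and Frobenius norms, and $\circ$ for the entrywise product. The
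average of a vector $a$ is $\bar a$, the matrix $\Pi=\one\one^T/n$ is the
averaging projection on $\mathbb R^n$, and $Z$ is a standard normal variable.
Positive constants $K,c$ may change from line to line.

Fix $\eta\in(0,\infty]$. Let $\Net(\beta)$ be the class of all finite networks
with
\[
\|J\|\le\beta,\qquad \max_{ij}|J_{ij}|<\eta,
\]
and arbitrary $H$. Self-couplings are allowed. The main case is $\eta=\infty$.

\begin{definition}
A sequence of networks with $N\to\infty$ is \emph{ordered} if there is $c>0$
such that $\bar C\ge c$ and, for some initial law, $|m_t-m|^2\ge cN$ for all
$t\le e^{cN}$.
\end{definition}

\section{Gaussian mean-field methods}

The method of \cite{MS} iterates the map
\begin{equation}\label{eq:ms}
m_i'=\E\tanh\bigl(g_i+Z\sqrt{\Delta_i}\bigr),\qquad g=H+Jm,\qquad
\Delta_i=\sum_jJ_{ij}^2\sigma_j^2,
\end{equation}
where $\sigma_j=(1-m_j^2)^{1/2}$. The conditional method of \cite{PA} applies
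this map to means conditioned on one neuron. If $H=0$ and $m_0=0$, it keeps
$m_t=0$ and $C_{ii,t}=1$, and its equations reduce to
\begin{equation}\label{eq:pa}
\begin{aligned}
D_{il,t}&=\E\tanh\bigl((JC_{t-1})_{il}+Zw_{il,t}\bigr),\\
C_{ik,t}&=\E\tanh\bigl((JD_t^T)_{ik}+Zw'_{ik,t}\bigr),\qquad i\ne k.
\end{aligned}
\end{equation}
The values of the conditional widths $w,w'$ will not matter.

\begin{proposition}\label{prop:mf}
Let $\|J\|<1$. For every $H$, the map \eqref{eq:ms} is a contraction with
ratio $\|J\|$ in the metric $(|m-\tilde m|^2+|\sigma-\tilde\sigma|^2)^{1/2}$.
For every initial correlation matrix, the iteration \eqref{eq:pa} satisfies
$\limsup_t|\bar C_t|\le(N(1-\|J\|^4))^{-1/2}$.
\end{proposition}

\begin{proof}
Put $h_i=g_i+Z\sqrt{\Delta_i}$ and $x_i=\tanh h_i+Z'\sech h_i$, with $Z'$ an
independent standard normal. Define $\tilde x_i$ from $\tilde m$ with the same
$Z,Z'$. Then $x_i$ has mean $m_i'$ and standard deviation $\sigma_i'$. Since
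the curve $(\tanh,\sech)$ has speed at most one,
\[
(m_i'-\tilde m_i')^2+(\sigma_i'-\tilde\sigma_i')^2\le\E(x_i-\tilde x_i)^2
\le(g_i-\tilde g_i)^2+\bigl(\Delta_i^{1/2}-\tilde\Delta_i^{1/2}\bigr)^2.
\]
The last term is at most $\sum_jJ_{ij}^2(\sigma_j-\tilde\sigma_j)^2$. Sum over
$i$ and use $\sum_iJ_{ij}^2\le\|J\|^2$.

For \eqref{eq:pa}, the bound $|\E\tanh(g+Zw)|\le|g|$ gives
$\|C_t\|_F^2\le N+\|J\|^4\|C_{t-1}\|_F^2$. Finally,
$|\bar C_t|\le\|C_t\|_F/N$. \qed
\end{proof}

\section{Amplification method}

We define the threshold through a property of finite networks, in the spirit
of \cite{DT}, and show afterwards that it governs the steady state. Let
$M_t(h)$ be the mean of $s_t$ when $s_0\sim\pi_h$. Set
\begin{equation}
\begin{aligned}
G(\beta)&=\sup\bigl\{\|\nabla M_t(h)\|:\ (J,H)\in\Net(\beta),\ t\ge0,\
h\in\mathbb R^N\bigr\},\\
\beta_*&=\beta_*(\eta)=\sup\{\beta:G(\beta)<\infty\}.
\end{aligned}
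\end{equation}
Thus $G$ is the largest gain available in the class. It is nondecreasing.

The \emph{unrolled network} of depth $T$ has layers $0,\dots,T$. Layer $0$ has
fields $h$ and no inputs. Layer $t\ge1$ has fields $H$ and receives the
couplings $J$ from layer $t-1$. Unrolling preserves $\Net(\beta)$, and the
steady-state mean of layer $t$ is $M_t(h)$.

\subsection{Gain at small norm}

Under $\pi_h$, the variables $e_i=(s_i-\tanh h_i)\cosh h_i$ and their products
form an orthonormal basis. Write $\hat f(S)=\E_h[f\prod_{i\in S}e_i]$ and
\[
\mathcal E_h(f)=\sum_S|S|\hat f(S)^2
=\sum_j\E_h\Var_h\bigl(f\mid s_i,\ i\ne j\bigr),\qquad
\mathcal E(f)=\sup_h\mathcal E_h(f).
\]
Both $\Var_hf$ and $|\nabla_h\E_hf|^2=\sum_j\hat f(\{j\})^2\sech^2h_j$ are at
most $\mathcal E(f)$. The following is a discrete gradient estimate of
Bakry--\'Emery type \cite{BE}.

\begin{lemma}\label{lem:small}
If $\|J\|\le0.66$, then $\mathcal E(Pf)\le0.99\,\mathcal E(f)$ for every $f$.
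Hence $\beta_*\ge0.66$.
\end{lemma}

\begin{proof}
Put $\beta=0.66$ and $F(h)=\E_hf$. Given $s$, let $g=H+Js$ and
$A_{ij}=-J_{ij}s_j$, and let $A_j$ be the $j$th column of $A$. We have
$Pf(s)=F(g)$, while $F(g+A_j)$ does not depend on $s_j$. Therefore
\[
\mathcal E_h(Pf)\le\E_h\sum_j\bigl(F(g+A_j)-F(g)\bigr)^2.
\]
We bound this sum for each $s$. The density of $\pi_{g+A_j}$ with respect to
$\pi_g$ is $\prod_i(1+B_{ij}e_i)$, where the basis is now that of $\pi_g$ and
\[
B_{ij}=\bigl(\tanh(g_i+A_{ij})-\tanh g_i\bigr)\cosh g_i
=\sinh A_{ij}\,\sech(g_i+A_{ij}).
\]
Thus $F(g+A_j)-F(g)=\sum_{S\ne\emptyset}\hat f(S)\prod_{i\in S}B_{ij}$. For a
unit vector $w$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Bigl(\sum_jw_j\bigl(F(g+A_j)-F(g)\bigr)\Bigr)^2
&\le\mathcal E(f)\sum_{S\ne\emptyset}\frac1{|S|}
\Bigl(\sum_jw_j\prod_{i\in S}B_{ij}\Bigr)^2\\
&\le\mathcal E(f)\sum_{k\ge1}\frac{w^T(B^TB)^{\circ k}w}{k\,k!}.
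\end{align*}
The second step replaces sets of size $k$ by all ordered $k$-tuples.

The rows and columns of $A$ have length at most $\beta$, so the diagonal of
$B^TB$ is at most $\sinh^2\beta$. Schur's inequality for entrywise products of
positive semidefinite matrices then gives
$\|(B^TB)^{\circ k}\|\le(\sinh\beta)^{2k-2}\|B\|^2$. Since $\sech$ is
$\frac12$-Lipschitz,
\[
|B_{ij}-A_{ij}\sech g_i|\le
\Bigl(\frac{\sinh\beta-\beta}{\beta^2}+\frac12\Bigr)A_{ij}^2.
\]
The row and column sums of $A\circ A$ are at most $\beta^2$, so
$\|B\|\le\sinh\beta+\beta^2/2$. Using $k\,k!\ge4^{k-1}$, we obtain
\[
\mathcal E(Pf)\le\frac{(\sinh\beta+\beta^2/2)^2}{1-\frac14\sinh^2\beta}\,
\mathcal E(f)\le0.99\,\mathcal E(f),
\]
because $\sinh0.66<0.709$. For $f=v\cdot s$ with $|v|=1$ we have
$\mathcal E(f)\le1$ and $\E_hP^tf=v\cdot M_t(h)$. Hence $G(0.66)\le1$. \qed
\end{proof}

\subsection{Feedback between copies}

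A large static susceptibility can be turned into unbounded gain at a small
cost in norm. The argument adapts the converse of the small-gain theorem of
control theory \cite{ZDG}.

\begin{lemma}\label{lem:feedback}
If $\alpha>0$ and $G(\beta+\alpha)<\infty$, then every network in
$\Net(\beta)$ satisfies $\|\partial m/\partial H\|\le1/\alpha$.
\end{lemma}

\begin{proof}
Fix unit vectors $u,v$ and put $f(s)=v\cdot(s-m)$. Let $P_x$ be the kernel
with fields $H+xu$, and let a dot denote the derivative at $x=0$. The numbers
$\rho_t=\mu\dot PP^tf$ decay geometrically. Put $R(z)=\sum_{t\ge0}\rho_tz^t$.
Iterating $\dot\mu=\dot\mu P+\mu\dot P$ gives
$R(1)=v^T(\partial m/\partial H)u$.

Take $n$ copies $s^1,\dots,s^n$ of the network and add the field
$\alpha\bar fu$ to each, where $\bar f=n^{-1}\sum_af(s^a)$. The coupling
matrix is $I\otimes J+\alpha\Pi\otimes uv^T$, so this network belongs to
$\Net(\beta+\alpha)$ for large $n$. Draw $\zeta^1,\dots,\zeta^n$ independently
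from $\mu$, and start copy $a$ from $\pi_{H+J\zeta^a+xu}$. Given the
$\zeta^a$, the initial law is a product law whose fields move at speed
$\sqrt n$ in $x$. The coefficient vector of $\bar f$ has length $n^{-1/2}$.
Hence $\E\bar f$ at any time is $G(\beta+\alpha)$-Lipschitz in $x$.

By the law of large numbers and induction on $t$, the empirical law of the
copies converges as $n\to\infty$ to $\nu_t$, where
\[
\nu_0=\mu P_x,\qquad\nu_{t+1}=\nu_tP_{\alpha y_t},\qquad y_t=\nu_tf.
\]
The $y_t$ are smooth in $x$, and $a_t=\dot y_t$ satisfies
$|a_t|\le G(\beta+\alpha)$. At $x=0$ we have $\nu_t=\mu$ and $y_t=0$.
Differentiating the recursion gives
$a_t=\rho_t+\alpha\sum_{k<t}a_k\rho_{t-1-k}$, and therefore
\[
\bigl(1-\alpha zR(z)\bigr)\sum_{t\ge0}a_tz^t=R(z),\qquad0\le z<1.
\]
If $\alpha R(1)>1$, some $z\in(0,1)$ has $\alpha zR(z)=1$. The left side then
vanishes and the right side does not. Hence $R(1)\le1/\alpha$. \qed
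\end{proof}

An isolated neuron in zero field has susceptibility one, so the lemma with
$\beta=0$ already gives $\beta_*\le1$.

\subsection{Restoration of a signal}

A \emph{ring} is a network split into cyclically ordered layers, each
receiving input only from the preceding layer. A \emph{thread} is the process
obtained by advancing one layer at each time step. From a deterministic start
the threads are independent. Hence the layers are independent in the steady
state, and the law of each is stationary for one round of the ring. A ring
with at least three layers is \emph{non-reciprocal}: $J_{ij}J_{ji}=0$ for all
$i,j$.

Consider Markov chains $(a_k)$ on $\{\pm1\}^n$, indexed by $n$, in which the
law of $a_{k+1}$ given $a_k$ is a mixture of i.i.d.\ laws. Suppose that
$x_k=\bar a_k$ satisfies, for all $r>0$,
\begin{equation}\label{eq:drift}
\Pr\bigl(\sgn(x_k)x_{k+1}<(1+3\theta)\min(|x_k|,\delta)-\xi-r\bigm|a_k\bigr)
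\le Ke^{-cnr^2},
\end{equation}
where $\theta,\delta\in(0,1)$, $\xi\ge0$, $K$ and $c$ do not depend on $n$.

\begin{lemma}\label{lem:restore}
There is $\xi_0>0$, depending only on $\theta,\delta,c$, such that the
following hold for large $n$.
\begin{enumerate}
\item[(i)] Let $\xi\le\xi_0$. Suppose that the kernel commutes with
$a\mapsto-a$, and that the chain records the successive visits of a thread to
one layer of a ring with $N=O(n)$ neurons. Then these rings are ordered.
\item[(ii)] Let $\xi=0$. There are $p>0$ and $k_n=O(\log n)$ such that
$\Pr(|x_{k_n}|\ge\delta\mid a_0)\ge p$ for every $a_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y>0$ satisfy $\xi/\theta\le y\le\delta$. Taking $r=\theta y$ in
\eqref{eq:drift} shows that, on the event $|x_k|\ge y$,
\begin{equation}\label{eq:step}
\Pr\bigl(\sgn(x_k)x_{k+1}<(1+\theta)y\bigm|a_k\bigr)\le Ke^{-c\theta^2y^2n}.
\end{equation}
Choose $A$ with $\sum_{j\ge0}K\exp(-c\theta^2A^2(1+\theta)^{2j})\le\frac12$.
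Let $p_n(y)$ be the probability that the mean of $n$ fair signs is at least
$y$. By the mixture assumption and stochastic monotonicity,
$\Pr(|x_1|\ge y\mid a_0)\ge p_n(y)$. If also $y\ge A/\sqrt n$, repeated use of
\eqref{eq:step} gives
\[
\Pr(|x_{k(y)}|\ge\delta\mid a_0)\ge\tfrac12p_n(y),\qquad
k(y)=1+\Bigl\lceil\frac{\log(\delta/y)}{\log(1+\theta)}\Bigr\rceil.
\]
Part (ii) follows with $y=A/\sqrt n$ and the central limit theorem.

For (i), fix $0<y\le\min(\delta,\frac12)$ with $y^2<c\theta^2\delta^2$, and put
$\xi_0=\theta y$. Cram\'er's theorem gives $p_n(y)\ge e^{-y^2n}$ for large
$n$. The stationary probability $q$ of $\{|x|<\delta\}$ satisfies
\[
q\le q\bigl(1-\tfrac12p_n(y)\bigr)+k(y)Ke^{-c\theta^2\delta^2n},
\]
so $q\to0$. By symmetry $x$ has stationary mean zero. Independence of the
layers now gives $\bar C\ge(n/N)^2\delta^2(1-q)$.

Finally, give each layer the initial law of a thread that left the
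distinguished layer in state $\one$ and has just reached that layer. By
\eqref{eq:step} with $y=\delta$, the distinguished layer has average at least
$\delta$ at time $t$, except with probability
$(t+1)Ke^{-c\theta^2\delta^2n}$. Thus $|m_t-m|^2\ge n\delta^2/4$ for
exponentially many steps. \qed
\end{proof}

\section{Results}

\subsection{Order below the mean-field bound}

\begin{theorem}\label{thm:order}
There are $\beta_0<1$ and an ordered sequence of non-reciprocal networks with
$H=0$ and
\begin{equation}\label{eq:dense}
\|J\|\le\beta_0,\qquad\max_{ij}|J_{ij}|\le3/\sqrt N,\qquad
\|J\circ J\|\le1/4.
\end{equation}
\end{theorem}

Shifting the mean of a binary population also changes its skewness. Nonlinear
neurons can therefore detect the shift from the \emph{centred} activity. The
centred activity and the population mean occupy orthogonal subspaces, so
reading both costs no more operator norm than reading the mean alone. The two
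readings together give a gain larger than one.

\begin{proof}
\emph{The network.} Let $W$ be an $nL\times n$ matrix with entries
$\pm(nL)^{-1/2}$. The ring has three layers: $a\in\{\pm1\}^n$,
$b\in\{\pm1\}^{nL}$ and $(p,q)\in\{\pm1\}^{2n}$. Their effective fields are
\begin{equation}
\begin{aligned}
h_b&=\lambda Wa,& h_p&=\lambda\Pi W^Tb,\\
h_q&=\lambda(I-\Pi)W^Tb,\qquad& h_a&=\lambda\Pi(p\cos\varphi+q\sin\varphi).
\end{aligned}
\end{equation}
The map $w\mapsto(\Pi w,(I-\Pi)w)$ is an isometry, so
$\|J\|=\lambda\max(1,\|W\|)$. We choose $\varphi$, $\lambda<1$ and $L$ in this
order, and then let $n\to\infty$. In this proof $K,c$ are absolute constants.

\emph{The limiting map.} For $0<\lambda\le1$ define
\begin{align*}
\tau(y)&=\E\tanh(\lambda^2y+\lambda Z),\\
\psi(x)&=\tfrac{1+x}2\tau(1-x)-\tfrac{1-x}2\tau(1+x),\\
\Phi(x)&=\tanh\bigl(\lambda\cos\varphi\tanh(\lambda^2x)
+\lambda\sin\varphi\,\psi(x)\bigr).
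\end{align*}
First take $\lambda=1$. For a fair sign $\sigma$, the posterior mean of
$\sigma$ given $\sigma+Z$ is $\tanh(\sigma+Z)$. Its mean squared error is
\[
e_0=1-\E\tanh(1+Z)=\E\sech^2(1+Z).
\]
The different estimator $(\sigma+Z)/2$ has error $\frac12$, so $e_0<\frac12$.
Consequently
\[
\psi'(0)=\tau(1)-\tau'(1)=1-2e_0>0.
\]
Fix a small $\varphi>0$ with $\tan\varphi\le\frac12$ and
$\cos\varphi+\psi'(0)\sin\varphi>1$. By continuity we can then fix $\lambda<1$
with $\Phi'(0)>1$ and $\tanh\lambda^2>\frac12$.

The function $\tau$ is $1$-Lipschitz and nonnegative on $[0,\infty)$, so
$\psi(x)\ge-x$ on $[0,1]$. Also $\tanh(\lambda^2x)\ge x\tanh\lambda^2$ there.
Hence the odd function $\Phi$ is positive on $(0,1]$, and there are
$\theta,\delta\in(0,1)$ with
\begin{equation}\label{eq:Phi}
\Phi(x)\ge(1+3\theta)\min(x,\delta),\qquad0\le x\le1.
\end{equation}

\emph{The matrix $W$.} Let $L\ge4$ and choose the signs independently and
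uniformly. The extreme singular values of $W$ converge to $1\pm L^{-1/2}$ as
$n\to\infty$ \cite{BY}. For fixed $a$, the coordinates of $y=\lambda Wa$ are
independent, and the even moments of $\sqrt L\,y_i$ are at most those of $Z$.
Using $(y_i-\tanh y_i)^2\le\min(y_i^2,y_i^4)$ and $e^w\le1+we^w$, we get
\[
\E\exp\bigl(\tfrac L4(y_i-\tanh y_i)^2\bigr)
\le1+\frac{\E[Z^4e^{Z^2/4}]}{4L}.
\]
Multiply over the $nL$ coordinates, apply Markov's inequality, and take a
union bound over the $2^n$ vectors $a$. For all large $n$ we obtain a matrix
$W$ with $\|W\|\le1+2/\sqrt L$ and
\begin{equation}\label{eq:W}
\|W^TW-I\|\le\frac K{\sqrt L},\qquad
\max_a|\lambda Wa-\tanh(\lambda Wa)|^2\le\frac{Kn}L.
\end{equation}

\emph{One round.} Condition on $a$, and put $x=\bar a$ and $u=W^Tb$. By
\eqref{eq:W}, $|\E u-\lambda a|\le K\sqrt{n/L}$. Each $u_j-\E u_j$ is a sum of
independent centred terms bounded by $2/\sqrt{nL}$, with total variance
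\[
1-|\tanh(\lambda Wa)|^2/(nL)\in[1-K/L,1].
\]
By the Berry--Esseen bound in Wasserstein-$1$ distance, its law is within
$K/\sqrt L$ of that of $Z$. Since $\Var\bar u\le4/n$, we also have
$\E|\bar u-\lambda x|\le K/\sqrt L$ for $n\ge L$. The fields of $p_j$ and
$q_j$ are $\lambda\bar u$ and $\lambda(u_j-\bar u)$. Averaging over $j$ gives
\[
|\E\bar p-\tanh(\lambda^2x)|+|\E\bar q-\psi(x)|\le K/\sqrt L.
\]

Both $\E[\bar p\mid b]$ and $\E[\bar q\mid b]$ have the form
$n^{-1}\sum_j\tanh((Qb)_j)$ with $\|Q\|\le2$. Write
$\tanh y=\max(y,\tanh y)-\max(0,y-\tanh y)$. Both terms are convex and
$1$-Lipschitz, so each conditional mean is a difference of two convex
$2/\sqrt n$-Lipschitz functions of $b$. By Talagrand's inequality \cite{Tal},
a convex $\ell$-Lipschitz function of independent variables in $[-1,1]$
deviates from its mean by $r$ with probability at most $Ke^{-cr^2/\ell^2}$.
We apply this to $b$, and Hoeffding's inequality to the sampling of $(p,q)$
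and of the next state $a'$. The result is
\[
\Pr\bigl(|\bar a'-\Phi(\bar a)|>K/\sqrt L+r\bigm|a\bigr)\le Ke^{-cnr^2}.
\]
Together with \eqref{eq:Phi}, this gives \eqref{eq:drift} with
$\xi=K/\sqrt L$.

\emph{Conclusion.} The constant $\xi_0$ of Lemma~\ref{lem:restore} does not
depend on $L$. We have $N=(L+3)n$, and for $n\ge L$ all couplings are at most
$2/\sqrt{nL}\le3/\sqrt N$ in modulus. Each of the three blocks has at most
$2n^2L$ entries, so $\|J\circ J\|\le4\sqrt{2/L}$. Choose $L$ so that
$\xi\le\xi_0$, $4\sqrt{2/L}\le\frac14$ and
$\beta_0=\lambda(1+2/\sqrt L)<1$. The neurons of layer $a$ share one field,
and $H=0$ gives spin-flip symmetry. Lemma~\ref{lem:restore}(i) applies. \qed
\end{proof}

\subsubsection{Comparison with mean-field methods}
On these networks, Proposition~\ref{prop:mf} shows that \eqref{eq:ms} forgets
its initial state at rate $\beta_0^t$. The conditional method \eqref{eq:pa}
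predicts $\bar C=O(N^{-1/2})$ at long times, even when started from the exact
steady-state moments. The true memory time is exponential in $N$, and the
true $\bar C$ is of order one.

\subsubsection{Comparison with equilibrium}
No sequence of symmetric networks satisfying \eqref{eq:dense} is ordered,
whatever the fields. To see this we use \cite[Theorem~1.2]{Wang}. For a
symmetric zero-diagonal interaction matrix, let $T$ be its entrywise
hyperbolic tangent. The theorem provides absolute constants $c,K$ such that,
if $\max|T_{ij}|\le c$ and
\[
\gamma=1-\max(\|T\|,2\|T\circ T\|)-K\max_i\sum_j|T_{ij}|^3>0,
\]
then the Ising measure in any field satisfies
$\gamma\Var f\le\sum_j\E\Var(f\mid s_i,\ i\ne j)$. For symmetric $J$, the
steady state is a marginal of the Ising measure with matrix
$\left(\begin{smallmatrix}0&J\\J&0\end{smallmatrix}\right)$ \cite{Per}. Under
\eqref{eq:dense} this measure has $\gamma\ge1-\max(\beta_0,\frac12)-o(1)$.
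Hence $\|C\|=O(1)$ and $\bar C=O(1/N)$.

\subsection{Sharpness of the threshold}

In the computational statements, $\beta$ and $\eta$ are fixed, and the input
is a network in $\Net(\beta)$ with rational parameters.

\begin{theorem}\label{thm:sharp}
Fix $\eta\in(0,\infty]$.
\begin{enumerate}
\item[(a)] Let $\beta<\beta_*$ and $\chi=1/(\beta_*-\beta)$. For every network
in $\Net(\beta)$ with $N\ge2$ and every initial law,
\[
\Bigl\|\frac{\partial m}{\partial H}\Bigr\|\le\chi,\qquad
\sum_{t\ge1}\frac{|m_t-m|^2}N\le4\chi^2,\qquad
\|C\|\le K\chi^2\sqrt{N\log N},
\]
with $K$ absolute. In particular $\bar C\to0$ uniformly as $N\to\infty$. A
randomized algorithm estimates all entries of $m,C,D$ within $\varepsilon$,
with probability at least $2/3$, in time polynomial in the input length and
$1/\varepsilon$.
\item[(b)] Let $\beta>\beta_*$. Then $\Net(\beta)$ contains an ordered
sequence. Distinguishing $m_1\ge\frac12$ from $m_1\le-\frac12$ on
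$\Net(\beta)$ is PSPACE-complete. For some $c>0$ it is PSPACE-hard to find a
vector $\hat m$ with $|\hat m-m|^2/N\le c$. These statements remain true for
non-reciprocal networks.
\end{enumerate}
\end{theorem}

\begin{proof}[of part (a)]
\emph{Susceptibility and relaxation.} The first bound is
Lemma~\ref{lem:feedback} with $\alpha\uparrow\beta_*-\beta$. It applies to
every unrolled network, for all values of the first-layer fields. Therefore
\begin{equation}\label{eq:lip}
\sum_{t\ge0}|M_t(h)-M_t(h')|^2\le\chi^2|h-h'|^2.
\end{equation}
Take $h=H+Js$ and $h'=H+Js'$, so that $|h-h'|^2\le4N$ and
$M_t(h)=\E[s_{t+1}\mid s_0=s]$. Average $s$ over the initial law and $s'$ over
$\mu$. Jensen's inequality gives the second bound.

\emph{Correlations.} Let $f=v\cdot s$ with $|v|=1$, and put $g=P^tf$. Then
$|g|\le\sqrt N$, and $F(h)=\E_hg$ is $\chi$-Lipschitz by \eqref{eq:lip}. We
bound $\Var_hg$ by stochastic localization \cite{Eld}. Draw $s\sim\pi_h$ and
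observe $Y_u=us+B_u$, where $B$ is an independent Brownian motion in
$\mathbb R^N$. The posterior law at time $u$ is $\pi_{h+Y_u}$. Thus $F(h+Y_u)$
is a martingale whose quadratic variation at time $U$ is at most $\chi^2U$.
Each coordinate of $\sgn Y_U$ differs from that of $s$ with probability at
most $\frac12e^{-U/2}$. With $U=4\log N$ we get
\[
\Var_hg\le\chi^2U+\E\bigl(g(s)-g(\sgn Y_U)\bigr)^2\le4\chi^2\log N+2.
\]
Put $V_t=\Var_\mu(P^tf)$. By stationarity,
\begin{equation}\label{eq:var}
V_t-V_{t+1}=\E_{s\sim\mu}\Var_{H+Js}(P^tf)\ge0.
\end{equation}
The relaxation bound for deterministic starts, averaged over $\mu$, gives
$\sum_{t\ge1}V_t\le4\chi^2N$. Hence
\[
V_0\le T(4\chi^2\log N+2)+4\chi^2N/T.
\]
Take $T=\lceil\sqrt{N/\log N}\rceil$ and recall that $\chi\ge1$. This bounds
$\|C\|$, and $\bar C\le\|C\|/N$.

\emph{Algorithm.} Simulate the network from any state and stop at a uniform
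time in $\{1,\dots,T\}$. The mean of the output is within $2\chi\sqrt{N/T}$ of
$m$. Independent repetitions therefore estimate $m$ in polynomial time.

Correlations reduce to rates in a slightly larger network. Fix a rational
$0<\alpha<\min(\eta,\frac12)$ with $\beta+3\alpha<\beta_*$. For $i\ne k$, add a
probe neuron with field $1+\alpha(s_i+s_k)$ and no outgoing couplings. Its
conditional mean is $c_0+c_1(s_i+s_k)+c_2s_is_k$ for explicit constants, and
$c_2\ne0$ by strict concavity of $\tanh$ on $(0,\infty)$. Its rate, together
with $m$, determines $C_{ik}$. For $D_{il}$, first add a relay neuron $j$ with
field $\alpha s_l$. Then
$\E[s_{i,t}s_{j,t}]=\tanh(\alpha)\E[s_{i,t}s_{l,t-1}]$, and we probe the pair
$i,j$. Each enlarged network belongs to $\Net(\beta+3\alpha)$. \qed
\end{proof}

For part (b) we represent bits by large populations, following von Neumann's
multiplexing \cite{vN}. The difficulty is that the definition of $\beta_*$
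supplies only a large derivative at one point of an unknown network. We use
many copies of that network at small amplitude to drive a smaller population
of ordinary neurons to saturation.

\begin{proof}[of part (b)]
\emph{Amplifiers.} We have $G(\beta')=\infty$ for
$\beta'\in(\beta_*,\beta)$. By continuity, there are rational data
$(J,H)\in\Net(\beta)$, $h$, $u$, $v$, with $|u|,|v|\le1$, and a depth $t$ such
that $v^T\nabla M_t(h)u>64$. Necessarily $t\ge1$. These data are now fixed.

An \emph{amplifier} consists of the unrolled network of depth $t$ and a mirror
copy in which $h,H$ are replaced by $-h,-H$. An input $z$ adds $zu/2$ to the
first-layer fields of both halves. The output is $Y=v\cdot(s+\tilde s)/2$,
where $s,\tilde s$ are the two last layers. Changing the sign of $z$ changes
the sign of $Y$ in law. The mean output
\[
\Gamma(z)=\tfrac12v\cdot\bigl(M_t(h+zu/2)-M_t(h-zu/2)\bigr)
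\]
has $\Gamma'(0)>32$. Fix an integer $\ell$ with $\Gamma(z)\ge32z$ on
$[0,1/\ell]$.

\emph{Gates.} A \emph{gate} with input $z\in[-1,1]$ consists of $\ell^2n$
amplifiers, each with input $z/\ell$, followed by a \emph{register} of $n$
neurons with common field $\ell\bar Y/2$. Here $\bar Y$ is the average output.
The mean of this field has the sign of $z$ and modulus at least $16|z|$.
Given $z$, the outputs are independent and bounded. Two applications of
Hoeffding's inequality show that the register average $x$ satisfies
\begin{equation}\label{eq:gate}
\Pr\bigl(\sgn(z)x<\tanh(16|z|)-r\bigm|z\bigr)\le2e^{-cnr^2}.
\end{equation}
A \emph{copy gate} has input $z=x'/4$ and a \emph{NAND gate} has input
$z=(1-x'-x'')/4$, where $x',x''$ are register averages. Call a register
\emph{clean} if $|x|\ge\frac34$, and read $x>0$ as true. Clean inputs give
$|z|\ge\frac18$ with the sign of the correct Boolean output. As
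$\tanh2>\frac34$, the output is then clean and correct except with probability
$2e^{-cn}$. Moreover $\tanh(4|x|)\ge1.3\min(|x|,\frac34)$, so a chain of copy
gates satisfies \eqref{eq:drift} with $\theta=0.1$, $\delta=\frac34$ and
$\xi=0$.

\emph{Norm.} Connect gates so that each register is read at most twice. The
matrix $w$ of coefficients from register averages to gate inputs has absolute
row and column sums at most $\frac12$, so $\|w\|\le\frac12$. Put
$\tilde u=(u,u)/2$ and $\tilde v=(v,v)/2$. The full coupling matrix consists
of the internal blocks of the amplifiers, one input block, and one output
block per gate. The last two kinds are
\[
w\otimes\frac{(\one_{\ell^2n}\otimes\tilde u)\one_n^T}{\ell n},\qquad
\frac{\one_n(\one_{\ell^2n}\otimes\tilde v)^T}{2\ell n}.
\]
They have entries $O(1/n)$ and norm at most $\frac12$, which is less than
$\beta$ by Lemma~\ref{lem:small}. Different blocks share no rows or columns.
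For large $n$ the network therefore belongs to $\Net(\beta)$. It is
non-reciprocal, since each gate has $t+2\ge3$ layers.

\emph{Order.} A single copy gate reading its own register is a ring to which
Lemma~\ref{lem:restore}(i) applies.

\emph{Hardness.} Fix a polynomial-space machine deciding a PSPACE-complete
language, and an input word. Define a map $F$ on $k$ bits, which hold a
machine configuration, an answer bit, and a cyclic counter whose period
exceeds the running time. Each iteration increments the counter. If the
counter is nonzero, the machine advances one step, with halted configurations
left unchanged. If it is zero, the answer bit records whether the
configuration accepts, and the machine is restarted. From \emph{any} state,
the answer bit is permanently correct after the second restart, and hence
after $2^k$ iterations.

In polynomial time we construct a layered circuit for $F$ with $S\ge k$ NAND
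and copy gates and fan-out at most two. Follow each output by $k_n$ copy
gates, with $k_n$ from Lemma~\ref{lem:restore}(ii), and feed the ends back to
the inputs. This is a ring with $S'=S+kk_n$ gates.

Follow one thread. The $k$ copy chains are independent given their inputs.
Thus, whatever its initial state, a round ends with all $k$ registers clean
with probability at least $p^k$. If a round starts clean, all its registers
are clean and correct except with probability $2S'e^{-cn}$. After
$R=\lceil10p^{-k}\rceil+2^k$ rounds, the circuit's answer register is
therefore clean and correct except with probability
\[
e^{-10}+2RS'e^{-cn}.
\]
This is below $0.01$ when $n$ is a sufficiently large constant multiple of
$S$. The bound holds from every initial state, so it holds in the steady
state.

Attach a further chain of $S'$ copy gates to that answer register, without
feedback. Each register of this chain is clean and correct with probability at
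least $0.98$. By exchangeability, each of its neurons has $|m_i|>\frac12$,
with the sign of the answer. Label one of them $1$. These neurons form a fixed
positive fraction $\alpha$ of the network. If $|\hat m-m|^2\le\alpha N/4$,
the average of $\hat m$ over them also has the correct sign. This proves both
hardness statements.

\emph{Membership.} Since $|\partial_{h_i}\log\pi_h|\le2$, any two rows of $P$
agree entrywise within a factor $e^{4\beta N}$. Hence the rows of $P^T$ are
within $0.01$ of $\mu$ in total variation for some $T=2^{O(N)}$. Recursive
squaring, with polynomially many bits and recomputation of entries, evaluates
$P^T$ and then $m_1$ to constant accuracy in polynomial space. \qed
\end{proof}

\subsection{Location of the threshold}

\begin{theorem}\label{thm:where}
For every $\eta>0$ we have $0.66\le\beta_*(\eta)\le\beta_0<1$, with $\beta_0$
from Theorem~\ref{thm:order}. Moreover $\beta_*(\infty)\le0.96$. Every network
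with $\|J\|\le0.66$ has $\|C\|\le100$ and total-variation mixing time
$O(\log N)$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:small}. The ordered networks of
Theorem~\ref{thm:order} eventually belong to $\Net(\beta_0)$ for each $\eta$,
so Theorem~\ref{thm:sharp}(a) gives $\beta_*(\eta)\le\beta_0$.

For $\eta=\infty$, let $\beta=0.96$,
$\gamma=\tanh\beta-\beta\sech^2\beta=0.316\ldots$ and $\varphi=\arctan\gamma$.
Take $H=0$ and
\[
J=\beta\begin{pmatrix}\Pi\cos\varphi&\ \Pi\sin\varphi\\I-\Pi&0\end{pmatrix},
\qquad JJ^T=\beta^2\begin{pmatrix}\Pi&0\\0&I-\Pi\end{pmatrix}.
\]
Thus $\|J\|=\beta$. Start from the fields $h=(z\one,0)$. As $n\to\infty$, the
two population averages converge to $(x_t,y_t)$, where
$(x_0,y_0)=(\tanh z,0)$ and
\begin{align*}
x_{t+1}&=\tanh\bigl(\beta(x_t\cos\varphi+y_t\sin\varphi)\bigr),\\
y_{t+1}&=\tfrac{1+x_t}2\tanh\bigl(\beta(1-x_t)\bigr)
-\tfrac{1-x_t}2\tanh\bigl(\beta(1+x_t)\bigr).
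\end{align*}
The Jacobian at the origin is the primitive nonnegative matrix
$\left(\begin{smallmatrix}\beta\cos\varphi&\beta\sin\varphi\\
\gamma&0\end{smallmatrix}\right)$. Its characteristic polynomial at $1$ equals
$1-\beta\sqrt{1+\gamma^2}<0$, so its Perron eigenvalue exceeds one. Hence
$\partial_zx_t|_{z=0}\to\infty$. Since $|x_t|\le G(\beta)|z|$, we conclude
that $G(0.96)=\infty$.

Finally let $\|J\|\le0.66$. Lemma~\ref{lem:small} and \eqref{eq:var} give
$V_0\le\sum_{t\ge0}0.99^t=100$. For $0\le f\le1$ we have
$\mathcal E(f)\le N/4$, so $h\mapsto\E_hP^tf$ has Lipschitz constant at most
$0.99^{t/2}\sqrt N/2$. It follows that
$|P^{t+1}f(s)-P^{t+1}f(s')|\le0.99^{t/2}N$ for all $s,s'$. \qed
\end{proof}

\section{Discussion}

Multiplying a fitted network by a fictitious inverse temperature
$\tilde\beta$ multiplies its norm by $\tilde\beta$. While $\tilde\beta\|J\|$
stays below $\beta_*$ by a fixed margin, no long-range order can appear,
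whatever the fields and the structure of the couplings. The time average of
$m_t$ over $T$ steps then has mean squared error at most $4\chi^2/T$, at every
network size. No larger range can be guaranteed from the norm alone. Beyond
it, no polynomial-time method is accurate on all networks unless
$\mathrm{BPP}=\mathrm{PSPACE}$.

For $\beta_*<\|J\|<1$, the Gaussian mean-field map converges quickly to a
unique solution, although the network may be ordered. Theorem~\ref{thm:order}
shows that weak dense couplings and the absence of reciprocal connections do
not prevent this. Gaussian closures miss a channel of amplification that
comes from the binary nature of the neurons.

These results concern parallel updates and the worst case over networks. They
do not contradict the accuracy of mean-field methods for independent random
couplings, and our dense examples require large sizes and a norm close to one.
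We have not determined the value of $\beta_*$ or the behaviour at $\beta_*$.
Between $0.66$ and $\beta_*$ we control rates and pair correlations, but
total-variation mixing and a size-independent bound on $\|C\|$ remain open.

\end{document}
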